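# Existence of optimal parameters for ODE-Net by the method of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isobe and Okumura formulated the training of ODE-Net as a minimization problem constrained by a continuity equation. They proved that a minimizer exists when the network is linear in its parameters. This paper gives a short proof that uses only the weak form of the equation. One moving cutoff bounds the supports of the states, and weak compactness in $L^2(0,T)$ then makes all their moments converge. No characteristic curve is constructed, so the network need not be Lipschitz continuous. Secondly, the idealized problem of the same authors is examined. It has an explicit minimizer if the velocity may depend on the label, and it can fail to have one otherwise.

**Keywords:** Deep Learning, ODE-Net, Continuity equation, Direct method, Method of moments.

## 1 Introduction

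ODE-Net models a very deep residual network by a differential equation in which time stands for depth. The joint law of features and labels then solves a continuity equation, and training becomes an optimal control problem for this equation. Isobe and Okumura [8] showed that an optimal control exists however small the positive $L^2$-penalty is. Our aim is to prove their theorem by elementary means.

### 1.1 Target problems and main results

Fix $T>0$ and a label set $\mathcal Y\subset\mathbb R^d$, and put $Z=\mathbb R^d\times\mathcal Y$. We write $\nu[\varphi]=\int\varphi\,d\nu$, also for matrix-valued $\varphi$. Matrices carry the inner product $A:B=\operatorname{tr}(A^\top B)$ and its norm $|\cdot|$. The space $\mathcal P_2(Z)$ of probability measures with finite second moment carries the Wasserstein distance $W_2$.

**Problem 1.1** (Kinetic regularized learning problem [8, Problem 1.1]). Given $\lambda\ge0$, $\epsilon>0$ and a compactly supported probability measure $\mu_0$ on $Z$, minimize
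$$
J(\mu,\theta)=\mu_T[\ell]+\int_0^T\Big(\frac\lambda2\,\mu_t\big[|v(\cdot,\theta_t)|^2\big]+\frac\epsilon2|\theta_t|^2\Big)dt
$$
over $\mu\in C([0,T];\mathcal P_2(Z))$ and $\theta\in L^2(0,T;\mathbb R^{d\times p})$, subject to
$$
\partial_t\mu_t+\operatorname{div}_x(v_t\mu_t)=0,\qquad \mu_t|_{t=0}=\mu_0,\tag{1.1}
$$
where $v_t=v(\cdot,\theta_t)$. The equation is understood as in Definition 3.2, and pairs satisfying it are called *admissible*.

**Assumption 1.2.** The set $\mathcal Y$ is compact, and $\ell\colon Z\to[0,\infty)$ is continuous.

**Assumption 1.3.** We have $v(x,\theta)=\theta f(x)$, where $f\colon\mathbb R^d\to\mathbb R^p$ is continuous and $|f(x)|\le L\sqrt{1+|x|^2}$ for some constant $L$.

**Theorem 1.4** (Existence of a minimizer). *If Assumptions 1.2 and 1.3 hold, then Problem 1.1 has a minimizer.*

This contains [8, Theorem 1.5], where $\ell$ is also required to have at most quadratic growth and $f$ to be Lipschitz continuous. Indeed, a Lipschitz $f$ satisfies Assumption 1.3 with $L=|f(0)|+\operatorname{Lip}f$.

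The paper [8] also considers a problem in which the velocity itself is the unknown.

**Problem 1.5** (Ideal learning problem [8, Problem 1.6]). Given $\lambda>0$ and $\mu_0$ as above, minimize
$$
\widehat J(\mu,v)=\mu_T[\ell]+\frac\lambda2\int_0^T\mu_t\big[|v_t|^2\big]\,dt
$$
over $\mu\in C([0,T];\mathcal P_2(Z))$ and Borel fields $v\in L^2(d\mu_t\,dt)$ satisfying (1.1).

**Theorem 1.6** (Role of the label). *Let Assumption 1.2 hold.*

(i) *Among fields $v_t(x,y)$, Problem 1.5 has a minimizer.*

(ii) *Among fields $v_t(x)$, it need not have one.*

Theorem 1.7 of [8] asserts existence and is written for fields $v_t(x)$. By (ii), it has to be read in the sense of (i).

### 1.2 Contributions of the paper

The main contribution is the proof of Theorem 1.4. It keeps the direct method used in [8], but replaces the three technical parts of that proof.

| Task | Tools in [8] | Tool used here |
|---|---|---|
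| Bounding the supports | Representation of weak solutions by a flow, Grönwall's inequality | One test function |
| Finding a limit curve | Benamou–Brenier formula, Ascoli–Arzelà theorem in Wasserstein space | Weak $L^2$-compactness of the derivatives of the moments |
| Passing to the limit | Kantorovich–Rubinstein duality, four error terms, a separate estimate for the cost | One consequence of dominated convergence, for both the equation and the cost |

The Wasserstein distance enters only because the statement is phrased with it. The proof also needs no uniqueness theorem for (1.1), and under Assumption 1.3 uniqueness is in fact false. For example, if $d=p=1$, $f(x)=\sqrt{|x|}$ and $\theta\equiv1$, then $\delta_{(0,y)}$ and $\delta_{(t^2/4,\,y)}$ are two solutions with the same initial value.

### 1.3 Organization of the paper

Section 2 discusses earlier proofs and the origin of our tools. Section 3 contains two elementary lemmas, and Section 4 proves Theorem 1.4. Section 5, which is independent of Section 4, proves Theorem 1.6. Section 6 concludes.

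## 2 Background and related works

### 2.1 Formulations and existence results

E, Han and Li [5] cast the training of ODE-Net as mean-field optimal control. Bonnet et al. [3] studied the formulation by the continuity equation and obtained a unique minimizer for large penalties. The kinetic term is due to Finlay et al. [7]. For bounded controls, Pogodaev [11] proved existence by relaxation to Young measures.

The closest results follow one of two routes. The first, taken in [8], represents solutions by a flow and extracts a uniformly convergent sequence of curves in Wasserstein space. Sartor, Dörfler and Lanzetti [12] argue in the same way for a non-local equation.

The second route starts from the trajectories. Scagliotti [13] showed that, for control-affine systems with Lipschitz fields, weak convergence of the controls gives uniform convergence of the trajectories, and he deduced existence. See also Scagliotti and Farinelli [14, Proposition 3.2] and Scagliotti and Surowiec [15]. This argument rests on Carathéodory's existence and uniqueness theorem, Grönwall's inequality and the compact embedding of $H^1(0,T)$ into $C([0,T])$. To reach Problem 1.1 from it, one must also treat the kinetic term and prove that every weak solution of (1.1) is transported by the flow [1, Proposition 8.1.8].

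Both routes therefore pass through the well-posedness theory of (1.1), which our proof does not use.

### 2.2 Origin of the tools

Pairing weakly convergent parameters with strongly convergent states is the principle behind both [8] and [13]. The matrix $\mu_t[G]$ in Step 3 below also appears in [8]. The moving cutoff is the classical device for proving finite speed of propagation, as in Kruzhkov [9]. The method of moments is standard in probability [2, Section 30], and moment equations are used in ensemble control, for example in [10]. Compactness for continuity equations with non-Lipschitz fields has been studied by Bonnet-Weill and Frankowska [4]. Section 5 is based on the Hopf–Lax formula [6, Section 3.3].

## 3 Preliminaries

We use basic real analysis freely, including weak compactness of bounded sequences in $L^2$, the Weierstrass approximation theorem and the Riesz representation theorem. Narrow convergence means convergence against bounded continuous functions. For probability measures on a fixed compact set, it is equivalent to convergence in $W_2$ [1, Proposition 7.1.5].

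### 3.1 Weak convergence of products

We say that measurable functions $b^n$ on $[0,T]$ converge *boundedly* if they are uniformly bounded and converge at every point.

**Lemma 3.1** (Products). *If $u^n\rightharpoonup u$ in $L^2(0,T)$ and $b^n\to b$ boundedly, then $u^nb^n\rightharpoonup ub$ in $L^2(0,T)$. The same holds for products of matrices.*

*Proof.* For $w\in L^2$, dominated convergence gives $b^nw\to bw$ in $L^2$. Hence $\int u^nb^nw\to\int ubw$. For matrices, argue entrywise. ∎

### 3.2 Continuity equation

Smooth functions on $[0,T]\times Z$ are restrictions of smooth functions on $\mathbb R^{1+2d}$.

**Definition 3.2** (Distributional solutions). Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous curve of probability measures on $Z$ starting at $\mu_0$, and let $v\in L^1(d\mu_t\,dt)$. We say that (1.1) holds if
$$
\int_0^T\mu_t\big[\partial_t\psi_t+\nabla_x\psi_t\cdot v_t\big]\,dt=0\qquad\text{for all }\psi\in C_c^\infty((0,T)\times Z).\tag{3.1}
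$$

The integrability of $v$ is automatic in both of our problems.

**Lemma 3.3** (Integrated form). *If (1.1) holds, then for all $\psi\in C_c^\infty([0,T]\times Z)$ and $t\in[0,T]$,*
$$
\mu_t[\psi_t]=\mu_0[\psi_0]+\int_0^t\mu_s\big[\partial_s\psi_s+\nabla_x\psi_s\cdot v_s\big]\,ds.\tag{3.2}
$$

*Proof.* Apply (3.1) to $\eta(s)\psi_s$ with $\eta\in C_c^\infty(0,T)$. This shows that the integrand in (3.2), which lies in $L^1(0,T)$, is the distributional derivative of the continuous function $s\mapsto\mu_s[\psi_s]$. ∎

## 4 Existence for the Kinetic Regularized Problem

Assumptions 1.2 and 1.3 are in force in this section.

### 4.1 A bound on the supports

Put $h(x)=\frac12\log(1+|x|^2)$, and let $r$ be the maximum of $h$ on $\operatorname{supp}\mu_0$. The sublevel sets of $h$ in $Z$ are compact. Since $|\nabla h(x)|\le(1+|x|^2)^{-1/2}$, we have $|\nabla h\cdot\theta f|\le L|\theta|$ for every matrix $\theta$.

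**Lemma 4.1** (Moving cutoff). *If $(\mu,\theta)$ is admissible, then every $\mu_t$ is supported in $\{h\le r+1+L\|\theta\|_{L^1}\}$.*

*Proof.* Choose a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,r]$ and to $0$ on $[r+1,\infty)$. For $a\in C^\infty([0,T])$, set
$$
\psi_t(x,y)=\chi\Big(h(x)-\int_0^ta_s\,ds\Big).
$$
Then $\psi\in C_c^\infty([0,T]\times Z)$ and $\mu_0[\psi_0]=1$. Since $\chi'\le0$,
$$
\partial_t\psi_t+\nabla_x\psi_t\cdot\theta_tf=|\chi'|\,\big(a_t-\nabla h\cdot\theta_tf\big)\ge-\|\chi'\|_\infty\,\big|a_t-L|\theta_t|\big| .
$$
Insert this in (3.2) and let $a\to L|\theta|$ in $L^1(0,T)$. The functions $\psi_t$ converge uniformly, and we obtain
$$
\mu_t\Big[\chi\Big(h-L\int_0^t|\theta_s|\,ds\Big)\Big]\ge1 .
$$
The function in brackets is at most $1$, so it equals $1$ $\mu_t$-almost everywhere. It vanishes outside the stated set. ∎

### 4.2 Proof of the existence theorem

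*Proof of Theorem 1.4.* The constant curve $\mu_0$ with $\theta=0$ is admissible and has finite cost. Take a minimizing sequence $(\mu^n,\theta^n)$. Since $J\ge\frac\epsilon2\|\theta\|_{L^2}^2$, the sequence $(\theta^n)$ is bounded in $L^2$. By Lemma 4.1, all the measures $\mu^n_t$ are supported in one compact set $K\subset Z$.

*Step 1: the moments converge.* Let $q$ be a monomial in $(x,y)$. Apply (3.2) to $q$ times a cutoff equal to $1$ near $K$. This gives
$$
\mu^n_t[q]=\mu_0[q]+\int_0^tg^n_q(s)\,ds,\qquad g_q^n(s)=\mu^n_s\big[\nabla_xq\cdot\theta^n_sf\big].
$$
We have $|g^n_q|\le|\theta^n|\max_K(|\nabla_xq||f|)$, so $(g_q^n)_n$ is bounded in $L^2(0,T)$. There are countably many monomials. After passing to a diagonal subsequence, we may thus assume that
$$
\theta^n\rightharpoonup\theta^*\quad\text{and}\quad g^n_q\rightharpoonup g_q\quad\text{in }L^2,\text{ for every }q.
$$
Hence $\mu^n_t[q]$ converges for *every* $t\in[0,T]$, and its limit $\mu_0[q]+\int_0^tg_q$ is continuous in $t$.

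Polynomials are dense in $C(K)$, and $|\mu_t^n[\varphi]|\le\max_K|\varphi|$ for all $n$ and $t$. So for every $\varphi\in C(K)$, the limit of $\mu^n_t[\varphi]$ exists and is continuous in $t$. By the Riesz theorem, there are probability measures $\mu^*_t$ on $K$ such that
$$
\mu^n_t[\varphi]\to\mu^*_t[\varphi]\qquad\text{for all }t\in[0,T]\text{ and }\varphi\in C(K).\tag{4.1}
$$
The curve $\mu^*$ starts at $\mu_0$ and is narrowly continuous. As $K$ is compact, it belongs to $C([0,T];\mathcal P_2(Z))$.

*Step 2: the limit is admissible.* For $(\mu^n,\theta^n)$, identity (3.1) reads
$$
\int_0^T\Big(\mu^n_t[\partial_t\psi_t]+\theta^n_t:\mu^n_t\big[\nabla_x\psi_t\,f^\top\big]\Big)dt=0 .
$$
Both integrals against $\mu_t^n$ converge boundedly by (4.1). Dominated convergence and Lemma 3.1 give the same identity for $(\mu^*,\theta^*)$.

*Step 3: the limit is optimal.* Let $G=\lambda ff^\top+\epsilon I_p$. Let $B^n_t$ and $B^*_t$ be the positive definite square roots of $\mu^n_t[G]$ and $\mu^*_t[G]$. Since $\operatorname{tr}(\theta G\theta^\top)=\lambda|\theta f|^2+\epsilon|\theta|^2$, we have
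$$
J(\mu^n,\theta^n)=\mu^n_T[\ell]+\tfrac12\|\theta^nB^n\|_{L^2}^2 ,
$$
and likewise for $(\mu^*,\theta^*)$. By (4.1), $\mu^n_T[\ell]\to\mu^*_T[\ell]$. By (4.1) and the continuity of the matrix square root, $B^n\to B^*$ boundedly. Lemma 3.1 then gives $\theta^nB^n\rightharpoonup\theta^*B^*$. The norm is weakly lower semicontinuous, so
$$
J(\mu^*,\theta^*)\le\liminf_{n\to\infty}J(\mu^n,\theta^n)=\inf J .
$$
Thus $(\mu^*,\theta^*)$ is a minimizer. ∎

*Remark 4.2* (Strong convergence of the parameters). The last inequality must be an equality. So the norms of $\theta^nB^n$ converge to that of $\theta^*B^*$, and $\theta^nB^n\to\theta^*B^*$ strongly. Since $B^n_t\ge\sqrt\epsilon\,I_p$,
$$
\sqrt\epsilon\,\|\theta^n-\theta^*\|_{L^2}\le\|\theta^nB^n-\theta^*B^*\|_{L^2}+\|\theta^*(B^*-B^n)\|_{L^2}\to0
$$
along the subsequence. A similar upgrade from weak to strong convergence appears in [13].

## 5 Ideal Learning Problem

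### 5.1 Velocities that depend on the label

In this case each sample can be optimized separately. We use the superposition principle, as [8] does, and only in this subsection.

**Proposition 5.1** (Superposition principle [1, Theorem 8.2.1]). *Let a narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ of probability measures on $\mathbb R^k$ solve $\partial_t\rho_t+\operatorname{div}(w_t\rho_t)=0$ with a Borel field $w\in L^2(d\rho_t\,dt)$. Then there is a random absolutely continuous curve $\gamma$ such that $\gamma_t$ has law $\rho_t$ for every $t$ and, almost surely, $\dot\gamma_t=w_t(\gamma_t)$ for almost every $t$.*

*Proof of Theorem 1.6 (i).* Set
$$
U(x,y)=\min_{z\in\mathbb R^d}\Big\{\ell(z,y)+\frac\lambda{2T}|z-x|^2\Big\}.
$$
Given an admissible pair $(\mu,v)$, apply Proposition 5.1 in $\mathbb R^{2d}$ with $w=(v,0)$. The random curve has the form $(X_t,Y)$, and the Cauchy–Schwarz inequality gives
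$$
\widehat J(\mu,v)=\mathbb E\Big[\ell(X_T,Y)+\frac\lambda2\int_0^T|\dot X_t|^2dt\Big]\ge\mu_0[U].
$$

We now attain this bound. Every minimizing $z$ satisfies $\frac\lambda{2T}|z-x|^2\le\ell(x,y)$. So the triples $(x,y,z)$ with $(x,y)\in\operatorname{supp}\mu_0$ and $z$ minimizing form a compact set. The lexicographically smallest minimizer $S(x,y)$ is therefore a bounded Borel function on $\operatorname{supp}\mu_0$.

Let $(X_0,Y)$ have law $\mu_0$, and put $V=(S(X_0,Y)-X_0)/T$ and $X_t=X_0+tV$. The laws $\mu_t$ of $(X_t,Y)$ form a $W_2$-Lipschitz curve. Take an independent time $\tau$, uniform on $[0,T]$, and a Borel field $v$ with
$$
v_\tau(X_\tau,Y)=\mathbb E[V\mid\tau,X_\tau,Y].
$$
The chain rule for $\psi_t(X_t,Y)$ gives (3.1). Jensen's inequality gives
$$
\widehat J(\mu,v)\le\mathbb E\Big[\ell(X_T,Y)+\frac{\lambda T}2|V|^2\Big]=\mu_0[U].\qquad∎
$$

### 5.2 Velocities that do not depend on the label

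The proof in [8, Section 5] ends by recovering a velocity from an optimal measure on labelled paths. In general that velocity depends on the label. The following example shows that the dependence cannot be removed.

*Proof of Theorem 1.6 (ii).* Take $d=T=\lambda=1$, $\mathcal Y=\{-1,1\}$ and $\ell=\frac12(x-y)^2$. Let $\mu_0$ be uniform on $[-1,1]\times\mathcal Y$, so that $\mu_0[(x-y)^2]=\frac43$.

*Step 1: the cost is at least $1/3$.* The function $u_t=\frac{(x-y)^2}{2(2-t)}$ satisfies $u_1=\ell$ and $\partial_tu=\frac12(\partial_xu)^2$. For an admissible pair, $1+x^2$ and $(1+|x|)|v|$ are integrable with respect to $d\mu_t\,dt$. So (3.2) extends to $\psi=u$, by cutoffs $\zeta(x/R)$ and dominated convergence. Completing the square, we get
$$
\widehat J(\mu,v)=\frac13+\frac12\int_0^1\mu_t\Big[\Big(v_t(x)-\frac{y-x}{2-t}\Big)^2\Big]dt.\tag{5.1}
$$

*Step 2: the value $1/3$ is not attained.* Suppose that the integral in (5.1) vanishes. The function $\xi_t=\frac{2x-ty}{2-t}$ satisfies $\xi_0=x$ and $\partial_t\xi+\frac{y-x}{2-t}\partial_x\xi=0$. Testing (3.2) with $\varphi(\xi_t,y)$, where $\varphi\in C_c^\infty(Z)$, shows that $(\xi_t,y)$ has law $\mu_0$ under $\mu_t$. Hence $\mu_t$ is uniform on
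$$
\big([-1+t,\,1]\times\{1\}\big)\cup\big([-1,\,1-t]\times\{-1\}\big).
$$
For Lebesgue-almost every $(t,x)$ with $|x|<1-t$, the number $v_t(x)$ must then equal both $\frac{1-x}{2-t}$ and $\frac{-1-x}{2-t}$. This is impossible.

*Step 3: the infimum is $1/3$.* Divide $[-1,1]$ into $N\ge2$ equal intervals, and let $c(x)$ be the midpoint of the interval containing $x$. Move the sample $(x,y)$ at constant speed to $c(x)$ during $[0,1/N]$. Then move it at constant speed to $(c(x)+y)/2$ during $[1/N,1]$.

For $t<1/N$, the velocity at position $z$ is $N(c(z)-z)/(1-Nt)$, whatever the label. For $t>1/N$, there are $2N$ distinct affine paths, and any two meet at most once. So, apart from finitely many times, the velocity is a Borel function of time and position alone. The paths are uniformly Lipschitz, and the chain rule shows that their laws and this velocity form an admissible pair.

The speed in the first phase is at most $1$. The total cost is therefore at most
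$$
\frac1{2N}+\frac18\Big(1+\frac N{N-1}\Big)\mu_0\big[(c(x)-y)^2\big],
$$
which tends to $\frac13$ as $N\to\infty$. ∎

## 6 Conclusion

The existence theorem of Isobe and Okumura for kinetic regularized ODE-Net follows from testing the continuity equation with a moving cutoff and with monomials. For the ideal problem, existence holds once the velocity is allowed to depend on the label.

Lemma 4.1 and Step 1 of the main proof use only the bound $|v(x,\theta)|\le L|\theta|\sqrt{1+|x|^2}$. Linearity in $\theta$ is needed only in Steps 2 and 3, where Lemma 3.1 is applied. These are the steps that an extension to nonlinear networks would have to replace.
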